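\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\CL}{\mathcal{C}_\Lambda}
\newcommand{\BL}{\mathrm{BL}}
\begin{document}
\title{\bf The rate from a known pipeline: a nonlinear Titchmarsh theorem\\
and a quasi-analytic dichotomy for non-additive measurement error}
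\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A latent severity $S\ge0$ is reported as $\Phi(S,W)$, where the jitter vector $W$ is independent of $S$ and both $\Phi$ and the law of $W$ are known. We assume that $\Phi$ is monotone in the jitter, that the lowest score occurs at a corner of the jitter support and rises with $S$, and that no first partial derivative vanishes along this edge. If $\Phi$ is analytic, or only quasi-analytic, along the edge, then the lower tail of the scores determines the lower tail of $S$. This holds for independent jitter coordinates with arbitrary laws, and for dependent ones with a power-law edge. The main tool is a Titchmarsh convolution theorem in which addition is replaced by a nonlinear map. For arbitrary jitter laws the threshold is exact: every regular Denjoy--Carleman class that is not quasi-analytic contains a map under which two latent laws with different exceedance probabilities give the same scores. For maps that are analytic with positive partial derivatives on a cube, independent jitter coordinates and bounded latent densities, the minimax rate for the exceedance is $1/\log n$ in the worst case over jitter laws.
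\end{abstract}

\section{Introduction}

\subsection{Inverting a sensor whose noise is not additive}

Let $S\ge0$ be the margin left in a near miss, with law $F$. A sensor reports a score drawn from a kernel $K(\cdot\mid S)$, and only the marginal $Q=KF$ is sampled. The quantity of practical interest is the exceedance $p_\tau=F([0,\tau])$, the rate of dangerous outcomes. \citet{Qi2026} shows that, for a latent density $Ls^\alpha(1+o(1))$ and an unknown kernel with a moving edge of known index, $Q$ determines $\alpha$ but in general neither $L$ nor $p_\tau$.

The remedy proposed there, Anchor~C, has two clauses. Clause (C-a) says that the kernel is known, which calibration can supply. Clause (C-b) says that $F\mapsto KF$ is injective, which is essentially the desired conclusion. Qi verifies it when the jitter is translated and leaves open the case where it is scaled. The basic question therefore remains: \emph{does a calibrated non-additive sensor determine the latent law?}

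For additive noise bounded below, the answer is yes whatever the noise law. This is the theorem of \citet{Titchmarsh1926}, which states that
$\min\supp(\mu*\nu)=\min\supp\mu+\min\supp\nu$ even for signed measures. Its proofs use the group structure of addition, which a general measurement equation does not have.

\subsection{Model and results}

We write the score as $\tilde S=\Phi(S,W)$ and call the known pair $(\Phi,\operatorname{Law}W)$ a \emph{pipeline}. It is required to be monotone and nondegenerate at its lower edge (Definition~\ref{def:pipe}). There are three results.

\begin{itemize}
\item \textbf{Quasi-analytic pipelines can be inverted.} Titchmarsh's theorem remains true when addition is replaced by a quasi-analytic map with positive partial derivatives (Theorem~\ref{thm:support}). Consequently the scores determine $F$, and the lower tail of the scores determines the lower tail of $F$ (Theorem~\ref{thm:ident}). Independent jitter coordinates may be discrete, singular or infinitely flat at their edges. Dependent coordinates are allowed under Qi's power-law edge axiom.
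\item \textbf{Quasi-analyticity is the exact threshold.} Each regular Denjoy--Carleman class that is not quasi-analytic contains a pipeline, with a single smooth jitter that is flat at its edges, for which $p_\tau$ is not identified (Theorem~\ref{thm:witness}).
\item \textbf{Inversion is stable, uniformly in the jitter law.} Analytic maps with positive partial derivatives on a cube satisfy a quantitative support theorem (Theorem~\ref{thm:stable}). For independent jitter coordinates and bounded latent densities it gives the worst-case minimax rate $1/\log n$ for $p_\tau$ (Theorem~\ref{thm:rate}).
\end{itemize}

\subsection{Mechanism}

Tilt a signed measure by $e^{-\zeta x}$ and normalize its mass to one. We show that, for most complex $\zeta$ near a suitable large $r$, the tilted measure has the moments of a law concentrated within $o(r^{-1/2})$ of a complex point. At that scale the phase $\zeta\Phi$ is nearly linear. The Laplace transform of the score then factorizes approximately, as it does exactly for a convolution. The tilts applied to the severity and to the jitter coordinates must match the gradient of $\Phi$ at the point of concentration. A fixed-point argument and an area count provide such tilts. Quasi-analyticity is what guarantees a suitable scale $r$.

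\subsection{Positioning and outline}

The closest identification results differentiate the conditional density and solve a Volterra equation \citep{HSS2017}, so they need a smooth noise density. Here the regularity is placed on the measurement equation, which is usually an explicit formula. Sections~\ref{sec:app}--\ref{sec:results} give examples, the setup and the theorems. Section~\ref{sec:witness} constructs the confounding pipeline, and Sections~\ref{sec:related}--\ref{sec:scope} discuss earlier work and scope. All remaining proofs are in the Supplementary Material below.

\section{Motivating measurement problems}\label{sec:app}

\emph{Time-to-collision.} In the ratio model of \citet[Section~S12]{Qi2026}, a noisy gap is divided by a noisy closing speed. Measure each error from the extreme value that lowers the score. The model becomes
\[
\Phi(s,w_1,w_2)=\frac{v_0s+A_-+w_1}{B_+-w_2},\qquad w_1,w_2\ge0,
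\]
with $v_0,A_->0$ and the denominator bounded away from zero. This map is analytic and has positive partial derivatives.

\emph{Scaled jitter.} The case left open by Qi includes $\Phi(s,w)=\ell(s)+h(s)w$ with $\ell'>0$ and $h>0$. Our results cover it whenever $\ell$ and $h$ are analytic.

When $\Phi$ is affine in $s$ and all variables are bounded, the moments of $S$ can be computed recursively from those of the score. That argument uses the entire observed law, and it breaks down once a lens correction or a curved $h$ makes $\Phi$ nonlinear in $s$. Theorem~\ref{thm:ident} has neither limitation.

\section{Setup and the model class}

We write $|\cdot|$ for the maximum norm on $\CC^d$, $|\cdot|_1$ for the $\ell^1$ norm, $D(z,r)$ for a disc and $\Phi_\#\mu$ for an image measure. Positive constants $c,C$ may change from line to line.

\begin{definition}[Regular Denjoy--Carleman classes]
A \emph{gauge} is a nondecreasing $\Lambda:[0,\infty)\to[1,\infty)$ with $\Lambda(2t)\le C\Lambda(t)$. A smooth function on an open set belongs to $\CL$ if, on each compact subset,
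\begin{equation}\label{eq:class}
|\partial^\gamma f|\le C^{k+1}\,k!\,\Lambda(k)^k\qquad\text{for all multi-indices $\gamma$ of order $k\ge0$.}
\end{equation}
The gauge is \emph{quasi-analytic} if $\sum_{k\ge1}1/(k\Lambda(k))=\infty$.
\end{definition}

The gauge $\Lambda=1$ gives the analytic functions. The gauge $\log^a(e+t)$, $a\ge0$, is quasi-analytic exactly when $a\le1$. The Gevrey gauges $(1+t)^a$, $a>0$, are not. For each gauge we fix $p\ge1$ such that
\begin{equation}\label{eq:p}
\Lambda(\lambda t)\le C\lambda^p\Lambda(t)\quad(\lambda\ge1),\qquad\text{and set } q=p+1 .
\end{equation}
The class $\CL$ is closed under products, derivatives, composition and implicit functions (\citealp{Komatsu1979}; see also Lemma~\ref{lem:taylor}).

\begin{definition}[Pipeline]\label{def:pipe}
Let $\mathcal W\subseteq[0,\infty)^d$ be a product of nondegenerate intervals containing $0$. Let $W$ be independent of $S$, with a law $\nu$ on $\mathcal W$ such that $0\in\supp\nu$. A Borel map $\Phi:[0,\infty)\times\mathcal W\to\R$ and the law $\nu$ form a \emph{$\CL$ pipeline} if:
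\begin{itemize}
\item[\textbf{P1}] $\Phi$ is nondecreasing in each $w_j$, and $\ell(s):=\Phi(s,0)$ is strictly increasing.
\item[\textbf{P2}] For each $s\ge0$, $\Phi$ agrees on some cube $(s,0)+[0,\eta]^{d+1}$ with a function that is $\CL$ near $(s,0)$ and has positive first partial derivatives there.
\end{itemize}
Its kernel is $K(\cdot\mid s)=\operatorname{Law}\Phi(s,W)$, whose lower edge is $\ell(s)$.
\end{definition}

Since P2 is one-sided, it permits kinks in $s$, such as those in Qi's witnesses. We use either of two conditions on the jitter.
\begin{itemize}
\item[\textbf{J1}] The coordinates of $W$ are independent. This is no restriction when $d=1$.
\item[\textbf{J2}] The corner mass $\Pi(h):=\nu(|w|_1\le h)$ satisfies $\Pi(2h)\le C\,\Pi(h)$ for all $h>0$.
\end{itemize}

\begin{remark}[Qi's edge axiom implies J2]\label{rem:A6}
By P1 and P2, $K([\ell(s),\ell(s)+h]\mid s)$ lies between $\Pi(h/C)$ and $\Pi(Ch)$ for small $h$. Axiom A6 of \citet{Qi2026} makes this mass comparable to $h^{\beta+1}$. Hence A6 at a single $s$ implies J2.
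\end{remark}

\section{Main results}\label{sec:results}

\begin{theorem}[Nonlinear Titchmarsh theorem]\label{thm:support}
Let $\Lambda$ be quasi-analytic. Let $\mu_1,\dots,\mu_d$ be nonzero finite complex measures on $\R$ with supports bounded below, and put $x^\circ_j=\min\supp\mu_j$. Let $\Phi$ be real and $\CL$ near $x^\circ$, with $\partial_j\Phi(x^\circ)>0$ for all $j$. Then, for all small $\eta>0$,
\[
\min\supp\;\Phi_\#\Bigl((\mu_1\otimes\dots\otimes\mu_d)\big|_{x^\circ+[0,\eta]^d}\Bigr)=\Phi(x^\circ).
\]
\end{theorem}

\begin{theorem}[Identification from the lower tail]\label{thm:ident}
Let $\Lambda$ be quasi-analytic, and let $K$ be the kernel of a $\CL$ pipeline satisfying J1 or J2. For all laws $F,F'$ on $[0,\infty)$ and all $t>0$,
\[
KF=KF'\ \text{ on }(-\infty,\ell(t))\qquad\Longleftrightarrow\qquad F=F'\ \text{ on }[0,t).
\]
In particular $F\mapsto KF$ is injective, and $p_\tau$ is determined by the restriction of $Q$ to $(-\infty,\ell(t))$ for any $t>\tau$.
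\end{theorem}

By Remark~\ref{rem:A6}, clause (C-b) of Anchor~C is therefore redundant for every family of quasi-analytic pipelines that satisfy A6. For such a family $(\alpha,L,p_\tau)$ is identified on each fiber.

\subsection{The dichotomy}

\begin{theorem}[A confounding pipeline]\label{thm:witness}
Let $\Lambda$ be a gauge that is not quasi-analytic, and let $\tau>0$. There are a map $\Phi\in\CL(\R^2)$ and a scalar jitter with a $\CL$ density and support $[0,\tau]$ such that:
\begin{enumerate}
\item[(i)] both partial derivatives of $\Phi$ are positive, and $\Phi(s,w)=s+w$ outside $(\tau/2,3\tau/2)\times(0,\tau)$;
\item[(ii)] for every law $F$ on $[0,\infty)$ with a density bounded away from zero on $[\tau/2,3\tau/2]$, there is a law $F'$, equal to $F$ off that interval, with $KF'=KF$ and $p'_\tau\ne p_\tau$.
\end{enumerate}
The map can be taken arbitrarily close to $s+w$ in $C^1$.
\end{theorem}

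Theorems~\ref{thm:ident} and~\ref{thm:witness} together give the following.

\begin{corollary}
For a gauge $\Lambda$ and $\tau>0$, these statements are equivalent:
(a) $\Lambda$ is quasi-analytic;
(b) $F\mapsto KF$ is injective for every $\CL$ pipeline satisfying J1;
(c) every such pipeline identifies $p_\tau$ among compactly supported latent laws with bounded density.
\end{corollary}

\subsection{Stability and the minimax rate}

Let $\Phi$ be real-analytic near $[0,1]^d$. Fix $\varrho>0$ such that $\Phi$ is holomorphic and bounded on $\mathcal U^d$, where $\mathcal U$ is the complex $\varrho$-neighbourhood of $[0,1]$. For a measure on $[0,1]$ let
\[
\|\mu\|_*=\sup\Bigl\{\Bigl|\int g\,d\mu\Bigr|:\ g\text{ holomorphic and }|g|\le1\text{ on }\mathcal U\Bigr\}.
\]
For a measure on $\R$, $\|\cdot\|_{\BL}$ is the same supremum over $1$-Lipschitz functions bounded by $1$.

\begin{theorem}[Stability]\label{thm:stable}
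Let $\Phi$ be real-analytic near $[0,1]^d$, with positive partial derivatives on that cube. There is $C=C(\Phi,\varrho)\ge1$ such that all complex measures $\mu_j$ on $[0,1]$ of total variation at most $1$ satisfy
\[
\|\Phi_\#(\mu_1\otimes\dots\otimes\mu_d)\|_{\BL}\ \ge\ C^{-1}\Bigl(\min_j\|\mu_j\|_*\Bigr)^{C}.
\]
\end{theorem}

\begin{theorem}[Minimax rate]\label{thm:rate}
Let $d\ge1$, and let $\Phi$ be real-analytic near $[0,1]^{d+1}$, with positive partial derivatives on that cube. Fix $\tau\in(0,1)$ and $\bar f\ge2$, and let $\mathcal F$ consist of the laws on $[0,1]$ with density at most $\bar f$. For $n$ independent scores and all large $n$,
\[
\frac{c}{\log n}\ \le\ \sup_\nu\ \inf_{\hat p}\ \sup_{F\in\mathcal F}\ \E\,|\hat p-p_\tau|\ \le\ \frac{C}{\log n}.
\]
Here $\nu$ ranges over all product laws on $[0,1]^d$, and the estimator may use $\Phi$ and $\nu$.
\end{theorem}

\section{The confounding pipeline}\label{sec:witness}

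We prove Theorem~\ref{thm:witness}. Additive smoothing almost annihilates a rapidly oscillating latent perturbation. A small deformation of $s+w$ that oscillates in step with the perturbation then removes what is left. The same principle, applied to a weight, underlies the non-injective Radon transform of \citet{Boman1993}.

\subsection{A coordinate adapted to the gauge}

Since $\Lambda$ is not quasi-analytic, $\int_\R dv/\Lambda(e^{|v|})<\infty$. Let $\lambda$ be the convolution of $v\mapsto\log\Lambda(e^{|v|})$ with a standard Gaussian. It is entire, even, and nondecreasing on $[0,\infty)$. By \eqref{eq:p}, it differs from $\log\Lambda(e^{|v|})$ by a bounded function on $\R$, and $\lambda'$ is bounded on $|\im v|\le1$. Let $\sigma:(-1,1)\to\R$ be the inverse of $v\mapsto\int_0^ve^{-\lambda}\big/\int_0^\infty e^{-\lambda}$, and put
\[
G=\cosh\sigma,\qquad \phi=\sinh\sigma,\qquad y=1/\sigma'\asymp1/\Lambda(G).
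\]
The function $y$ is even, Lipschitz, nonincreasing in $|s|$, and tends to $0$ at $\pm1$. The differential equation $\sigma'=\mathrm{const}\cdot e^{\lambda(\sigma)}$ extends $\sigma$ holomorphically, with
\begin{equation}\label{eq:sigma}
\sigma\bigl(s+y(s)h\bigr)=\sigma(s)+h+O(|h|^2)\qquad(h\in\CC,\ |h|\le c),
\end{equation}
uniformly in $s$.

For $(s,w)\in(-1,1)^2$ let $\Gamma=\max(G(s),G(w))$ and $y_*=\min(y(s),y(w))\asymp1/\Lambda(\Gamma)$. Call $\Theta(s,w)$ \emph{decaying} if, for some $\eps,c,C>0$, it extends holomorphically to the polydisc of radius $\eps y_*$ about each $(s,w)$ and is bounded there by $Ce^{-c\Gamma}$. By \eqref{eq:p}, $\Lambda(\Gamma)^k\le C^k\Lambda(k)^ke^{c\Gamma/2}$. Cauchy's estimate on the polydiscs of half that radius thus gives, for derivatives of order $k$,
\begin{equation}\label{eq:decay}
|\partial^\gamma\Theta|\le C^{k+1}k!\,\Lambda(k)^ke^{-c\Gamma/2}.
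\end{equation}
Hence a decaying function, extended by zero, lies in $\CL(\R^2)$. The same applies in one variable. We always use these zero extensions.

\begin{lemma}[Oscillatory integrals]\label{lem:osc}
Let $\Theta$ be decaying. For large $A$, the function equal to
\[
e^{12G(x/2)}\int\Theta(s,x-s)\,e^{iA\phi(s)}\,ds
\]
for $|x|<2$, and to zero elsewhere, lies in $\CL(\R)$. Its $C^1$ norm tends to zero faster than any power of $A$.
\end{lemma}

\begin{proof}
Call the integral $E(x)$, and write $\bar s=x/2$ and $w=x-s$. Differentiate $k$ times in $x$. Then move the contour to the Lipschitz curve $s+i\eps'y_*$, with $\eps'$ small. Its endpoints do not move. By \eqref{eq:sigma}, $\im\phi\ge cG(s)y_*/y(s)$ on this curve. Put $M=A^{1/(2p+3)}$. We claim that, for large $A$,
\begin{equation}\label{eq:gain}
\Gamma+A\,G(s)\,y_*/y(s)\ \ge\ M\,G(\bar s).
\end{equation}
We may assume $\Gamma<MG(\bar s)$. Let $v$ be whichever of $s,w$ has the larger modulus. Then $\bar s$ lies between $0$ and $v$, and $|\sigma(v)-\sigma(\bar s)|\le\log 2M$. By monotonicity of $y$,
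\[
|s-\bar s|=|v-\bar s|\le y(\bar s)\log2M .
\]
If $|s|<|\bar s|$, then $y\ge y(\bar s)$ between $s$ and $\bar s$, so $|\sigma(s)-\sigma(\bar s)|\le\log 2M$. If $|s|\ge|\bar s|$, then $G(s)\ge G(\bar s)$. In both cases $G(s)\ge G(\bar s)/(2M)\ge\Gamma/(2M^2)$. By \eqref{eq:p}, $y_*/y(s)\ge cM^{-2p}$. The second term of \eqref{eq:gain} is therefore at least $cAM^{-2p-1}G(\bar s)$, which proves the claim.

From \eqref{eq:decay} and \eqref{eq:gain},
$|E^{(k)}(x)|\le C^{k+1}k!\,\Lambda(k)^ke^{-cMG(\bar s)}$, with constants free of $A$. The argument for \eqref{eq:decay} bounds the $k$th derivative of $e^{12G(x/2)}$ by $C^{k+1}k!\,\Lambda(k)^ke^{14G(\bar s)}$. Leibniz's rule and $G\ge1$ finish the proof.
\end{proof}

\subsection{Exact cancellation}

\begin{proof}[Proof of Theorem~\ref{thm:witness}]
Let $g$ be the probability density proportional to $e^{-G}$, and set
\[
u(s)=e^{-G(s)}\cos A\phi(s),\qquad \vartheta(x)=e^{-6G(x/2)} .
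\]
For each $A$, all three functions lie in $\CL(\R)$.

\emph{Step 1: a weight with unit line integrals.} Put $H=\sinh(\sigma/2)$, so that $G=1+2H^2$, and define
\[
\Delta=H(s)-H(w),\qquad \varpi(s,w)=\sqrt{12/\pi}\,\bigl(H'(s)+H'(w)\bigr)e^{-12\Delta^2}.
\]
On a line $s+w=x$ with $|x|<2$, $\Delta$ increases from $-\infty$ to $\infty$, with derivative $H'(s)+H'(w)$. Hence $\int\varpi(s,x-s)\,ds=1$. Since $H(x/2)$ lies between $H(s)$ and $H(w)$, we have $\Gamma\le2G(x/2)+4\Delta^2$, that is, $\vartheta(s+w)e^{-12\Delta^2}\le e^{-3\Gamma}$. It follows that the functions
\[
e^{-G(s)}g(w),\qquad \vartheta^2\varpi,\qquad \vartheta^2\varpi\tanh\sigma(s),\qquad
\Theta_0:=\frac{2\vartheta\,\varpi\,e^{G(s)}}{\phi'(s)\,g(w)}
\]
are decaying, where $\vartheta=\vartheta(s+w)$. Indeed, each is a factor of size $O(\Gamma^C)$ times an exponential whose exponent is at most $-\Gamma$ at $(s,w)$. By \eqref{eq:sigma}, that exponent changes by $O(\eps\Gamma)$ on the polydisc of radius $\eps y_*$.

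For each $A$, the function $\Xi=-\Theta_0\sin A\phi(s)$ is decaying as well, with a smaller $\eps$. Its $C^1$ norm is $O(A)$. Using $G'=\phi'\tanh\sigma$ we find
\begin{equation}\label{eq:resonance}
u'(s)\,\Xi(s,w)\,g(w)=\vartheta\varpi\,\bigl(A-A\cos2A\phi(s)+\tanh\sigma(s)\,\sin2A\phi(s)\bigr).
\end{equation}

\emph{Step 2: one scalar equation for each score.} Let $|x|<2$ and $w=x-s$. Taylor's formula and \eqref{eq:resonance} give
\begin{equation}\label{eq:scalar}
\vartheta^{-2}\int u(s+t\vartheta\Xi)\,g(w)\,ds=E_0(x)+t\bigl(A+E_1(x)\bigr)+t^2R(x,t),
\end{equation}
where
\begin{align*}
E_0&=\vartheta^{-2}\int u(s)g(w)\,ds,\qquad
E_1=\vartheta^{-2}\int\vartheta^2\varpi\,(\tanh\sigma\,\sin2A\phi-A\cos2A\phi)\,ds,\\
R&=\int\Xi^2g(w)\int_0^1(1-\theta)\,u''(s+\theta t\vartheta\Xi)\,d\theta\,ds .
\end{align*}
By Lemma~\ref{lem:osc}, $E_0$ and $E_1$ lie in $\CL(\R)$, and their $C^1$ norms decay faster than any power of $A$. By the closure properties of the class, $R\in\CL(\R^2)$. Its $C^1$ norm on $|t|\le1$ is $O(A^4)$.

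For large $A$ and every real $x$, the map $t\mapsto-(E_0+t^2R)/(A+E_1)$ is thus a contraction of $[-A^{-5},A^{-5}]$. Its fixed point $t(x)$ makes the right side of \eqref{eq:scalar} vanish. By the implicit function theorem, $t\in\CL(\R)$ and $t'=O(A^{-5})$.

\emph{Step 3: the pipeline.} Define
\[
\Psi(x,w)=x-w+t(x)\,\vartheta(x)\,\Xi(x-w,w).
\]
This differs from $x-w$ by $O(A^{-4})$ in $C^1$. Let $\Phi_0(\cdot,w)$ be the inverse of $\Psi(\cdot,w)$. Then $\Phi_0\in\CL(\R^2)$, it equals $s+w$ off $(-1,1)^2$, and it tends to $s+w$ in $C^1$ as $A\to\infty$. The image of $u'(s)g(w)\,ds\,dw$ under $\Phi_0$ has distribution function
\[
x\longmapsto\int u\bigl(\Psi(x,w)\bigr)g(w)\,dw .
\]
This vanishes for $|x|<2$ by Step~2, and for $|x|\ge2$ because the integrand does.

Finally take $\Phi(s,w)=\frac\tau2\{\Phi_0(2s/\tau-2,\,2w/\tau-1)+3\}$, and let $2W/\tau-1$ have density $g$. For small $\eps>0$, the distribution function $F'(s)=F(s)+\eps u(2s/\tau-2)$ defines a probability law. It satisfies $KF'=KF$ and $p'_\tau-p_\tau=\eps u(0)=\eps/e$.
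\end{proof}

\section{Related work}\label{sec:related}

\subsection{Completeness of measurement kernels}

Injectivity of the measurement operator is a standing assumption in nonclassical measurement-error models \citep{HuSchennach2008}. \citet{DHaultfoeuille2011} gives sufficient conditions in models that are additive after a transformation. \citet{HSS2017} treat kernels with monotonically moving supports and smooth densities by Volterra's method. \citet{Webber2023} proves uniqueness for generalized Abel equations in a similar way. These arguments do not apply to a jitter without a density or with an infinitely flat edge. Logarithmic rates are familiar in additive deconvolution, both for supersmooth errors \citep{Fan1991} and for compactly supported latent laws under weak conditions on the error \citep{Meister2007}.

\subsection{Support theorems}

Titchmarsh's theorem has been extended to several variables \citep{Lions1951}, to measures with rapidly decaying left tails \citep{GOU2002}, and, as a statement on zero divisors, to simply connected supersolvable Lie groups \citep{Garncarek2011}. All of these concern group convolutions. The contrast between analytic and smooth data is known for weighted Radon transforms \citep{BomanQuinto1987,Boman1993}. In the positive result there, the measures along which one integrates have analytic densities. In Theorem~\ref{thm:support} only the map is regular.

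\subsection{Relation to the present paper}

To our knowledge Theorem~\ref{thm:support} is new even for analytic $\Phi$. Several ingredients of its proof are classical. Subharmonicity of the logarithm of a Laplace transform underlies the complex-variable proofs of Titchmarsh's theorem. The contact-set estimate is the Alexandrov--Bakelman--Pucci method of sliding paraboloids \citep{CaffarelliCabre1995,Savin2007}. The cutoffs are those of Ehrenpreis and \citet[Section~1.3]{Hormander1990}. What we add is the matching of contact points across the factors, which takes the place of the convolution identity.

\section{Discussion and scope}\label{sec:scope}

\begin{remark}[The resolution floor helps]
The condition $\partial_w\Phi>0$ cannot be dropped. Let $\Phi=s(1+w)$, with $W=0$ or $1$ with probabilities $1/3$ and $2/3$. The Lipschitz function $u(s)=s\cos(\pi\log_2s)$ satisfies $\frac13u(x)+\frac23u(x/2)=0$. Perturbing a uniform latent distribution function by $\eps u$ near $0$ therefore leaves the lower tail of the scores unchanged. Theorem~\ref{thm:ident} thus relies on a spread that does not shrink with the signal, the feature that \citet{Qi2026} regards as the main difficulty.
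\end{remark}

\begin{remark}[What is not claimed]
The kernel is known throughout, so there is no conflict with Qi's non-identification theorem. We do not settle the necessity direction of Qi's conjecture for general kernel families. The jitter in Theorem~\ref{thm:witness} is flat at its edge and violates A6. The threshold is therefore exact over arbitrary jitter laws, and we do not claim that it is exact under A6 or within scaled-jitter models. Theorem~\ref{thm:rate} is a worst-case statement, and a particular jitter law may allow a faster rate.
\end{remark}

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHsection}{S\arabic{section}}
\renewcommand{\theHequation}{S\arabic{equation}}
\begin{center}{\LARGE\bf Supplementary Material}\end{center}

\section{Preliminaries}

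\begin{lemma}[Taylor polynomials]\label{lem:taylor}
Let $f$ satisfy \eqref{eq:class} at $x$, and let $T$ be its Taylor polynomial of degree $k\ge1$ there. Then
\[
|\nabla T(x+h)-\nabla f(x)|\le C\Lambda(k)|h|\qquad\text{for complex }|h|\le c/\Lambda(k).
\]
The constants depend only on $\Lambda$, the dimension and the constant in \eqref{eq:class}.
\end{lemma}

\begin{proof}
The left side is at most $\sum_{i=2}^kC^i\Lambda(i)^i|h|^{i-1}$, and $\Lambda(i)^i\le Ci^p\Lambda(k)^{i-1}$.
\end{proof}

We use the lemma as follows. A derivative of order $k$ of a composite or implicit function depends only on the Taylor polynomials of degree $k$ of the data. We may therefore substitute these polynomials and apply Cauchy's estimate. On a polydisc of radius $c/\Lambda(k)$, this also proves the closure of $\CL$ under composition and implicit functions.

For an integer $N\ge1$ put
\[
B_k=N^k\max(1,k/N)^{qk}.
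\]
Note that $B_k=N^k$ for $k\le N$ and that $B_iB_j\le B_{i+j}$.

\begin{lemma}[Cutoffs]\label{lem:cutoff}
For $\delta>0$ and $N\ge1$ there is a probability law $\omega$ on $[-\delta,\delta]$ such that, for every interval $J$, the function $\chi=\mathbf 1_J*\omega$ is smooth and $|\chi^{(k)}|\le(2/\delta)^kB_k$ for all $k$.
\end{lemma}

\begin{proof}
Convolve the uniform laws on $[-l_i,l_i]$, $i\ge1$, where $l_i=\delta/(2N\max(1,i/N)^q)$. Since $q\ge2$, $\sum l_i\le\delta$. The derivative of the $i$th density is a measure of total variation $1/l_i$. Place one derivative on each of the first $k$ factors.
\end{proof}

\begin{lemma}[A half-disc estimate]\label{lem:hopf}
Let $V\ge0$ be superharmonic on $\{\re\zeta>0,\ |\zeta|<4r\}$, with mean $\bar V$ over $D(r,r/4)$. Then $V(\zeta)\ge c\,\bar V\re\zeta/r$ for $\re\zeta>0$ and $|\zeta|\le2r$, where $c$ is absolute.
\end{lemma}

\begin{proof}
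Take $r=1$. For $|\zeta-1|\le1/4$, the mean-value inequality on $D(\zeta,1/2)\supseteq D(1,1/4)$ gives $V(\zeta)\ge\bar V/4$. Let $h$ be harmonic on the half-disc minus $\bar D(1,1/4)$, equal to $1$ on the small circle and to $0$ on the outer boundary. The minimum principle gives $V\ge\bar Vh/4$. By Hopf's boundary lemma and compactness, $h(\zeta)\ge c\re\zeta$ for $|\zeta|\le2$.
\end{proof}

\section{A lower bound for nonlinear Laplace transforms}

In this section all limits are along one sequence, whose index is suppressed. The gauge is arbitrary.

\begin{proposition}\label{prop:engine}
Let $\Phi$ be a fixed real function that is $\CL$ near $[-2\eta,2\eta]^d$. Assume $\Phi(0)=0$, $\partial_j\Phi(0)=1$, and $|\partial_j\Phi-1|\le1/100$ on that cube. Consider a sequence of complex measures $\mu_1,\dots,\mu_d$ on $[-\eta,\eta]$, real points $x^*\to0$, numbers $r>0$ and integers $N\to\infty$ with $N\Lambda(N)=o(r)$. Put
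\[
\mathcal L_j(z)=\int e^{-r(1+z)(x-x^*_j)}\mu_j(dx),\qquad u_j=N^{-1}\log|\mathcal L_j| ,
\]
and suppose that, for each $j$,
\begin{enumerate}
\item[(i)] $u_j\le0$ on $|z|\le1/2$;
\item[(ii)] $u_j(z)\le o(1)(1+|z|)^{1/q}$, uniformly on $|\re z|\le1/2$;
\item[(iii)] $\int_{D(0,1/4)}|u_j|\to0$.
\end{enumerate}
Fix $\varsigma\in(0,1/40]$. Then there are points $\zeta$ with $|\zeta-r|\le\varsigma r$ such that
\[
\Bigl|\int b\,e^{-\zeta\Phi}\,d(\mu_1\otimes\dots\otimes\mu_d)\Bigr|\ge e^{-o(r)}
\]
for every sequence of complex functions $b$ that satisfy $b(0)=1$ and obey \eqref{eq:class} on the cube with a common constant.
\end{proposition}

\begin{proof}
\emph{Step 1: contact points.} Choose $\kappa\to0$ so slowly that $\int_{D(0,1/4)}|u_j|<\kappa^5$ for all $j$. For $|v|\le1/20-2\kappa$, maximize $u_j(z)-\kappa|z-v|^2$ over $|z|\le1/2$. Let $Z_j$ be the compact set of all maximizers as $v$ varies. The disc $D(v,\kappa)$ contains a point where $u_j\ge-\kappa^3$, so the maximum is at least $-2\kappa^3$. By (i), each maximizer has $|z-v|<2\kappa$ and $u_j(z)\ge-2\kappa^3$. In particular $Z_j\subset D(0,1/20)$.

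Near a point $z\in Z_j$ the function $u_j$ is harmonic, and $v=z-\nabla u_j(z)/(2\kappa)$. The Hessian of $u_j$ at $z$ has eigenvalues $\pm\lambda$ with $0\le\lambda\le2\kappa$. The Jacobian of $z\mapsto v$ is therefore $1-\lambda^2/(4\kappa^2)\in[0,1]$. By the area formula, $Z_j$ has area at least $\pi(1/20-2\kappa)^2$. Hence
\begin{equation}\label{eq:area}
\operatorname{area}\bigl(D(0,1/20)\setminus Z_j\bigr)\to0 .
\end{equation}
Put $a_j(z)=-2\kappa\,\overline{(z-v)}$. For $z\in Z_j$ and $|h|\le1/4$ we then have
\begin{equation}\label{eq:contact}
u_j(z)=o(1),\qquad u_j(z+h)\le u_j(z)-\re\bigl(a_j(z)h\bigr)+\kappa|h|^2 .
\end{equation}

We next show that $a_j$ is Lipschitz. Let $z,z'\in Z_j$ be at distance $t>0$. Let $P,P'$ be the paraboloids, with vertices $v,v'$, that touch $u_j$ from above at these points. The difference $P-P'$ is affine with slope $2\kappa|v-v'|$, and it is nonnegative at $z'$. Average over the circle of radius $2t$ about $z$. Subharmonicity and $u_j\le P-(P-P')_+$ give
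\[
4\kappa t^2\ \ge\ \operatorname{avg}(P-P')_+\ \ge\ 2\kappa|v-v'|\,\frac t{2\pi}\int_0^{2\pi}(2\cos\theta-1)_+\,d\theta\ \ge\ \tfrac25\kappa t|v-v'| .
\]
Thus $|v-v'|\le10t$, and $a_j$ is $22\kappa$-Lipschitz on $Z_j$. Extend its real and imaginary parts to $\CC$ and truncate them. The extension has supremum and Lipschitz constant $O(\kappa)$.

\emph{Step 2: rescaling.} Put $\rho=N/r$, so that $\rho\Lambda(N)\to0$. Use the coordinates $x=x^*+\rho y$, in which the cube becomes a box $Y$. From now on $b$ and the $\mu_j$ are read in these coordinates. Define
\[
\psi(y)=\rho^{-1}\bigl(\Phi(x^*+\rho y)-\Phi(x^*)\bigr)-\sum_jy_j .
\]
On $Y$ we have
\begin{equation}\label{eq:psi}
|\psi(y)|\le|y|_1/100,\qquad |\nabla\psi(y)|\le o(1)(1+|y|_1).
\end{equation}
Let $\tilde\psi,\tilde b$ be the Taylor polynomials of $\psi,b$ of degree $N$ at $y=0$. By Lemma~\ref{lem:taylor}, $\tilde\psi\to0$ and $\tilde b\to1$ locally uniformly on $\CC^d$. Their derivatives therefore tend to zero locally uniformly.

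\emph{Step 3: matching the tilts.} For $|z|\le\varsigma$ consider the system
\begin{equation}\label{eq:match}
z_j=z+(1+z)\,\partial_j\tilde\psi\bigl(a_1(z_1),\dots,a_d(z_d)\bigr),\qquad j=1,\dots,d .
\end{equation}
The right side is a contraction of $\CC^d$ with constant $o(1)$. So there is a unique solution, and $z_j(z)-z$ has supremum and Lipschitz constant $o(1)$. Each map $z\mapsto z_j(z)$ thus takes values in $D(0,1/20)$ and has a $2$-Lipschitz inverse on its image. By \eqref{eq:area}, the set of $z$ with $z_j(z)\notin Z_j$ has area $o(1)$.

We can therefore fix $z$ such that $z_j\in Z_j$ for every $j$. Put $\zeta=r(1+z)$ and $a=(a_j(z_j))_j$, and note that $a\to0$. Define
\[
M=\bigotimes_j\frac{e^{-N(1+z_j)y_j}\mu_j(dy_j)}{\mathcal L_j(z_j)},\qquad
H(y)=b(y)\exp\Bigl(-N(1+z)\bigl[\psi(y)-\nabla\tilde\psi(a)\cdot y\bigr]\Bigr).
\]
The complex measure $M$ has total mass $1$. By \eqref{eq:match},
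\[
\int b\,e^{-\zeta\Phi}\,d(\mu_1\otimes\dots\otimes\mu_d)=e^{-\zeta\Phi(x^*)}\prod_j\mathcal L_j(z_j)\int H\,dM .
\]
The factors before the last integral have modulus $e^{o(r)}$, by $\Phi(x^*)\to0$ and \eqref{eq:contact}. It remains to show that $|\int H\,dM|\ge e^{-o(N)}$. Put $\delta=(200d)^{-2}$ and $m=\lceil\delta N\rceil$. Write $H=T+R$, where $T$ is the Taylor polynomial of $H$ of degree $m-1$ at $0$.

\emph{Step 4: the polynomial part.} Define $\tilde H$ like $H$, with $\tilde\psi,\tilde b$ in place of $\psi,b$. It has the same Taylor polynomial $T$. By Step~2, $|\tilde H|=e^{o(N)}$ on $|y|\le6$. The exponent of $\tilde H$ is stationary at $a$, so
\[
|\tilde H(a+h)|\le2|\tilde H(a)|\,e^{N|h|^2}\qquad(|h|\le1).
\]
Cauchy's estimate on complex lines through $0$ gives $|T-\tilde H|\le3^{-m}e^{o(N)}$ on $|y|\le2$. Hence $|T(a)|=e^{o(N)}$, and $|T(a+h)|\le3|T(a)|e^{N|h|^2}$ for $|h|\le1$.

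Expand $T=\sum_\gamma t_\gamma(y-a)^\gamma$, and let $\gamma$ have order $k$ with $1\le k<m$. Cauchy's estimate with radius $(k/N)^{1/2}$ gives
\[
|t_\gamma|\le3|T(a)|\,e^k(N/k)^{k/2}.
\]
On the other hand, \eqref{eq:contact} says that
\[
\Bigl|\int e^{-Nh\cdot(y-a)}dM\Bigr|\le e^{dN\kappa|h|^2}\qquad(h\in\CC^d,\ |h|\le1/4).
\]
Apply Cauchy's estimate with radius $\frac14(k/\delta N)^{1/2}\le\frac14$. Once $e^{d\kappa/(16\delta)}\le2$, it gives
\[
\Bigl|\int(y-a)^\gamma dM\Bigr|\le k^k\bigl(16\delta/(kN)\bigr)^{k/2}2^k=(64\delta k/N)^{k/2}.
\]
There are at most $d^k$ multi-indices of order $k$, and $8ed\sqrt\delta<1/7$. Therefore
\[
\Bigl|\int T\,dM-T(a)\Bigr|\le3|T(a)|\sum_{k\ge1}7^{-k}=\tfrac12|T(a)| ,
\]
and so $|\int T\,dM|\ge e^{-o(N)}$.

\emph{Step 5: derivatives of the remainder.} Let $y\in Y$, and let $\gamma$ have order $k\ge m$. Replace $\psi$ and $b$ in $H$ by their Taylor polynomials of degree $k$ at $y$. Work on the polydisc about $y$ of radius $r_k=\max(1,k/N)^{-p}$. By \eqref{eq:p}, $\rho r_k\Lambda(k)\le C\rho\Lambda(N)\to0$. So Lemma~\ref{lem:taylor}, \eqref{eq:psi} and Cauchy's estimate give, uniformly in $k$ and $y$,
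\[
|\partial^\gamma R(y)|=|\partial^\gamma H(y)|\le k!\,r_k^{-k}\,e^{o(N)+N|y|_1/16}\le B_k\,e^{o(N)+N|y|_1/16}.
\]
For $k<m$, use Taylor's formula at $0$, the first bound above at order $m$, and the inequality $|y|_1^i/i!\le(16/N)^ie^{N|y|_1/16}$. They give
\[
|\partial^\gamma R(y)|\le\frac{|y|_1^{m-k}}{(m-k)!}\,m!\,e^{o(N)+N|y|_1/16}\le N^k(16m/N)^me^{o(N)+N|y|_1/8}.
\]
Since $16m/N\le1/e$, in both cases
\begin{equation}\label{eq:R}
|\partial^\gamma R(y)|\le e^kB_k\exp\bigl(-\delta N+o(N)+N|y|_1/8\bigr).
\end{equation}

\emph{Step 6: the remainder is negligible.} Split each interval $\{y_j:|x_j^*+\rho y_j|\le3\eta/2\}$ at $0$. Smooth the two indicators by Lemma~\ref{lem:cutoff}, with width $\delta/d$. Their products are functions $\chi_\epsilon$, $\epsilon\in\{\pm1\}^d$, supported in $Y$, whose sum is $1$ on $\supp M$. On $\supp\chi_\epsilon$ we have $\epsilon\cdot y\ge|y|_1-2\delta$.

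Put $\varphi=\chi_\epsilon R\,e^{-N\epsilon\cdot y/4}$. By \eqref{eq:R} and Leibniz's rule, eventually $\|\partial^\gamma\varphi\|_{L^1}\le C^kB_ke^{-\delta N/3}$ for all orders $k\ge0$. Thus $\hat\varphi(\xi)=\int\varphi(y)e^{iN\xi\cdot y}dy$ satisfies
\[
|\hat\varphi(\xi)|\le e^{-\delta N/3}\bigl(C\max(1,k/N)^q/|\xi|\bigr)^k\qquad(k\ge0).
\]
For $|\xi|<eC$ take $k=0$. Otherwise take $k=\lfloor N(|\xi|/(eC))^{1/q}\rfloor$, which gives the bound $\exp(-\delta N/3-cN|\xi|^{1/q})$. By Fourier inversion,
\[
\int\chi_\epsilon R\,dM=\Bigl(\frac N{2\pi}\Bigr)^d\int\hat\varphi(\xi)\prod_j\frac{\mathcal L_j(z_j-\epsilon_j/4+i\xi_j)}{\mathcal L_j(z_j)}\,d\xi .
\]
By (ii) and \eqref{eq:contact}, the product has modulus at most $\exp(o(N)(1+|\xi|)^{1/q})$. Summing over $\epsilon$ gives $|\int R\,dM|\le e^{-\delta N/3+o(N)}$. Together with Step~4, this proves the proposition.
\end{proof}

\section{The support theorem and identification}

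Quasi-analyticity is used only in the next lemma.

\begin{lemma}[Choice of scale]\label{lem:scale}
Let $\Lambda$ be quasi-analytic. Let $\mu_1,\dots,\mu_d$ be fixed complex measures on $[0,\eta]$, of total variation at most $1$, with $0\in\supp\mu_j$. Then there are sequences $x^*\to0$, $N\to\infty$ and $r$, with $N\Lambda(N)=o(r)$, for which (i)--(iii) of Proposition~\ref{prop:engine} hold.
\end{lemma}

\begin{proof}
The function $U_j(\zeta)=-\log|\int e^{-\zeta x}\mu_j(dx)|$ is nonnegative and superharmonic on $\re\zeta>0$. Put
\[
x_j(r)=\inf\{U_j(\zeta)/\re\zeta:\ \re\zeta>0,\ |\zeta|\le r\}.
\]
This is finite and decreases to a limit $x_j(\infty)\ge0$. The Laplace transform of $\mu_j$ is bounded by $e^{-x_j(\infty)\re\zeta}$ on the half-plane. By the Paley--Wiener--Schwartz theorem \citep[Theorem~7.3.1]{Hormander1990}, $\supp\mu_j\subseteq[x_j(\infty),\infty)$. Hence $x_j(\infty)=0$. Define
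\[
\Delta_k=\sum_j\bigl(x_j(2^k)-x_j(2^{k+1})\bigr),\qquad \eps_k=2^{-k}+\sum_{i\ge0}2^{-i/q}\Delta_{k+i}.
\]
Both sequences are summable. Let $N_k$ be the number of integers $n\ge1$ with $n\Lambda(n)\le2^k$. Then
\[
\sum_{k\ge0}2^{-k}N_k\ \ge\ \sum_{n\ge1}\frac1{n\Lambda(n)}=\infty .
\]
So $2^k\eps_k/N_k\to0$ along a subsequence. Along it, set
\[
r=2^k,\qquad N=\bigl\lceil(r\eps_kN_k)^{1/2}\bigr\rceil,\qquad x^*_j=x_j(4r).
\]
Then $N\to\infty$, $r\eps_k=o(N)$ and $N=o(N_k)$. The last relation gives $N\Lambda(N)=o(r)$.

Let $V_j=U_j-x_j^*\re\zeta$, so that $u_j(z)=-V_j(r(1+z))/N$. By definition $V_j\ge0$ on the half-disc of radius $4r$, which gives (i). If $0<\re\zeta\le2r$ and $|\zeta|\le2^ir$ with $i\ge2$, then
\[
V_j(\zeta)\ge-2r\bigl(x_j(4r)-x_j(2^ir)\bigr)\ge-2r\,2^{i/q}\eps_k .
\]
Taking the least such $i$ gives (ii). Finally, Lemma~\ref{lem:hopf} gives $c\bar V_j/r\le x_j(2r)-x_j(4r)\le2\eps_k$. Hence $\bar V_j=o(N)$, which is (iii).
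\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:support}]
After affine changes of the coordinates and subtraction of a constant, $x^\circ=0$, $\Phi(0)=0$ and $\partial_j\Phi(0)=1$. Near $0$ in the positive orthant, $\Phi(x)\ge|x|_1/2$. So the assertion does not depend on the small box to which the measures are restricted. We may thus assume that each $\mu_j$ lives on $[0,\eta]$ with total variation at most $1$, where $\eta$ is as in Proposition~\ref{prop:engine}.

The image measure lives on $[0,\infty)$. If $0$ were not in its support, its Laplace transform would be bounded by $e^{-c\re\zeta}$ on the right half-plane. This contradicts Lemma~\ref{lem:scale} and Proposition~\ref{prop:engine} with $b=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
Let $\mu=F-F'$. If $\mu$ vanishes on $[0,t)$, then $K\mu=\Phi_\#(\mu\otimes\nu)$ lives on $[\ell(t),\infty)$ by P1. Conversely, suppose $s_0=\min\supp\mu<t$. It suffices to show that $\ell(s_0)\in\supp K\mu$.

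Take a small cube $(s_0,0)+[0,\eta]^{d+1}$ as in P2. If $s>s_0+\eta$, then $\Phi(s,w)\ge\ell(s_0+\eta)$. If $s\in[s_0,s_0+\eta]$ and some $w_j>\eta$, then P1 and P2 give $\Phi(s,w)\ge\ell(s_0)+c\eta$. Only the cube therefore contributes to $K\mu$ near $\ell(s_0)$. Under J1, Theorem~\ref{thm:support} completes the proof.

Assume J2, and let $\Phi$ now denote the $\CL$ extension in P2. Normalize so that $s_0=0$, $\ell(0)=0$ and $\ell'(0)=1$. Restrict $\mu$ to $[0,\eta]$ and scale it to total variation at most $1$. The Laplace transform of the contribution of the cube is $\int e^{-\zeta\ell(s)}P(s,\zeta)\,\mu(ds)$, where
\[
P(s,\zeta)=\int_{[0,\eta]^d}e^{-\zeta\Delta(s,w)}\nu(dw),\qquad
\Delta(s,w)=\sum_jw_j\int_0^1\partial_{w_j}\Phi(s,\theta w)\,d\theta .
\]
For small $\eta$, the functions $\Delta(\cdot,w)/|w|_1$ are at least $c$ on $[-2\eta,2\eta]$ and satisfy \eqref{eq:class} there uniformly in $w\neq0$. Let $|\zeta-r|\le r/2$. By Lemma~\ref{lem:taylor}, the Taylor polynomial of degree $k$ of $\zeta\Delta(\cdot,w)$ has real part at least $cr|w|_1$ on a disc of radius $c/\Lambda(k)$. Hence
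\[
|\partial_s^kP(s,\zeta)|\le C^kk!\,\Lambda(k)^k\int e^{-cr|w|_1}\nu(dw)\le C^{k+1}k!\,\Lambda(k)^k\,\Pi(1/r),
\]
where the last step sums J2 over dyadic shells. Also $P(0,r)\ge c\,\Pi(1/r)$ for large $r$. Cauchy's estimate in $\zeta$ then gives a fixed $\varsigma>0$ such that, by J2 again,
\[
|P(0,\zeta)|\ge c\,\Pi(1/r)\ge r^{-C}\qquad(|\zeta-r|\le\varsigma r).
\]
Apply Lemma~\ref{lem:scale} and Proposition~\ref{prop:engine} in dimension one, to the map $\ell$ and to $b=P(\cdot,\zeta)/P(0,\zeta)$. The Laplace transform has modulus at least $e^{-o(r)}$ along a sequence with $\re\zeta\ge r/2\to\infty$. So $0$ lies in the support.
\end{proof}

\section{Stability and estimation}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Put $R=1+\log(1/\min_j\|\mu_j\|_*)\ge1$, which we may assume finite. If the theorem fails, there are a sequence of tuples $(\mu_j)$ and integers $J\to\infty$ with
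\begin{equation}\label{eq:tiny}
\|\Phi_\#(\mu_1\otimes\dots\otimes\mu_d)\|_{\BL}\le\exp(-J^{2J+2}R).
\end{equation}

\emph{Step 1: approximate endpoints.} Let $t_j(\lambda)$ be the largest $t\in[0,1]$ for which some measure $\mu'$ on $[t,1]$, of total variation at most $1$, has $\|\mu_j-\mu'\|_*\le e^{-\lambda}$. The maximum exists by weak$^*$ compactness, and it is nonincreasing in $\lambda$. By pigeonhole there is $i\in\{1,\dots,J\}$ such that $r=J^{2i+1}R$ satisfies
\begin{equation}\label{eq:pigeon}
t_j(r/J)-t_j(Jr)\le d/J\qquad\text{for all }j .
\end{equation}
Let $x_j^*=t_j(Jr)$, attained by $\mu_j'$. Pass to a subsequence with $x^*\to x^\circ$. Fix a small $\eta>0$, and let $\mu_j''$ be the restriction of $\mu_j'$ to $[x_j^*,x_j^*+\eta]$. Put
\[
r_j=r\,\partial_j\Phi(x^\circ),\qquad f_j(\zeta)=\int e^{-\zeta(x-x_j^*)}\mu_j''(dx),\qquad V_j=-\log|f_j| .
\]
Then $V_j\ge0$ on the right half-plane.

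\emph{Step 2: the mean of $V_j$ over $D(r_j,r_j/4)$ is $o(r)$.} Suppose not. Along a subsequence, Lemma~\ref{lem:hopf} gives a fixed $\theta>0$ with
\[
|f_j(\zeta)|\le e^{-4\theta\re\zeta}\qquad(\re\zeta>0,\ |\zeta|\le2r_j).
\]
This also holds if $\mu_j''=0$. We may assume $2\theta<\min(\eta,\varrho/2)$. Let $m=\lceil\eps r\rceil$, with $\eps>0$ small. Lemma~\ref{lem:cutoff} provides a cutoff $0\le\chi\le1$, equal to $1$ on $|x-x_j^*|\le\theta$ and supported in $|x-x_j^*|\le2\theta$, with $|\chi^{(k)}|\le(Cm)^k$ for $k\le m$.

Let $g$ be holomorphic with $|g|\le1$ on $\mathcal U$, and put $\varphi=\chi g\,e^{m(x-x_j^*)}$. Then $|\varphi^{(k)}|\le(Cm)^ke^{2\theta m}$ for $k\le m$, with $C$ free of $\eps$ and $g$. Write $\hat\varphi(\xi)=\int\varphi(x)e^{i\xi(x-x_j^*)}dx$. Splitting the integral at $|\xi|=r_j$,
\[
\Bigl|\int\chi g\,d\mu_j'\Bigr|=\frac1{2\pi}\Bigl|\int\hat\varphi(\xi)f_j(m+i\xi)\,d\xi\Bigr|
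\le Cre^{-2\theta m}+Cr(Cm/r_j)^me^{2\theta m}.
\]
For small fixed $\eps$ this is eventually at most $e^{-cr}$. Therefore
\[
\|\mu_j-(1-\chi)\mu_j'\|_*\le e^{-Jr}+e^{-cr}\le e^{-r/J}.
\]
The measure $(1-\chi)\mu_j'$ is nonzero, because $\|\mu_j\|_*\ge e^{-R}>e^{-r/J}$. It lives on $[x_j^*+\theta,1]$. So $t_j(r/J)\ge x_j^*+\theta$, contrary to \eqref{eq:pigeon}.

\emph{Step 3: conclusion.} Let $|\zeta-r|\le r/2$. By \eqref{eq:tiny}, $|\int e^{-\zeta\Phi}d\bigotimes\mu_j|\le e^{Cr-Jr}$. Replacing the $\mu_j$ by the $\mu_j'$, one at a time, changes this integral by at most $de^{Cr-Jr}$. Replacing the $\mu_j'$ by the $\mu_j''$ changes it by at most $e^{-(\Phi(x^*)+c\eta)\re\zeta}$, since the partial derivatives of $\Phi$ are positive. Hence, eventually,
\begin{equation}\label{eq:upper}
\Bigl|\int e^{-\zeta(\Phi-\Phi(x^\circ))}\,d(\mu_1''\otimes\dots\otimes\mu_d'')\Bigr|\le e^{-cr}.
\end{equation}
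By Step~2 we can choose integers $N\to\infty$ with $N=o(r)$ such that the means of the $V_j$ are $o(N)$. Use the coordinates $\partial_j\Phi(x^\circ)(x_j-x^\circ_j)$. For small $\eta$, Proposition~\ref{prop:engine} applies to $\Phi-\Phi(x^\circ)$ and the $\mu_j''$, with $\Lambda=1$ and $b=1$. Indeed $u_j(z)=-V_j(r_j(1+z))/N$, so (i) and (ii) follow from $V_j\ge0$, and (iii) from the choice of $N$. Its conclusion contradicts \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{Upper bound.} Let $Q_n$ be the empirical law. The scores lie in a fixed bounded interval, so $\E\|Q_n-Q\|_{\BL}\le Cn^{-1/2}$. From a countable weakly dense subset of $\mathcal F$, choose $\hat F$ to minimize $\|K\hat F-Q_n\|_{\BL}$ up to $n^{-1/2}$. Then $\E\|K\hat F-KF\|_{\BL}\le Cn^{-1/2}$.

Apply Theorem~\ref{thm:stable} to $(\hat F-F)/2,\nu_1,\dots,\nu_d$, and note that $\|\nu_j\|_*=1$. With Jensen's inequality this gives $\E\|\hat F-F\|_*\le Cn^{-c}$, uniformly in $\nu$ and $F$. Esseen's smoothing inequality \citep[Section~XVI.3]{Feller1971} states that, for $T>0$,
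\[
\sup_t|\hat F(t)-F(t)|\le\frac1\pi\int_{-T}^T\Bigl|\int\frac{e^{i\xi s}-1}{\xi}\,(\hat F-F)(ds)\Bigr|d\xi+\frac{24\bar f}{\pi T}.
\]
The first term is at most $Ce^{CT}\|\hat F-F\|_*$. Take $T=c'\log n$ with $c'$ small, and $\hat p=\hat F(\tau)$.

\emph{Lower bound.} Let $m=\lceil2\log n\rceil$. By Lemma~\ref{lem:cutoff}, choose $0\le\chi\le1$, equal to $1$ on a fixed neighbourhood of $\tau$ and supported in a fixed compact subset of $(0,1)$, with $|\chi^{(k)}|\le(Cm)^k$ for $k\le m$. Let $W_1$ have density $g=\chi/\!\int\chi$, and let the other coordinates of $W$ be $0$. The conditional density of the score is
\[
k(x,s)=g(w(x,s))\,\partial_xw(x,s),
\]
where the analytic function $w(x,s)$ solves $\Phi(s,w,0,\dots,0)=x$, and $k=0$ if there is no solution in $(0,1)$. A Taylor polynomial of $g$ of degree $i\le m$ is bounded by $Ce^{Cm|h|}$ at complex distance $|h|$ from its centre. Cauchy's estimate with radius $ci/m$ therefore gives $|\partial_s^ik|\le C(Cm)^i$ for $i\le m$.

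For a large constant $A$ put
\[
v(s)=\frac{\chi(s)\cos\bigl(Am(s-\tau)\bigr)}{2Am}.
\]
Then $|v'|\le1$. So the distribution functions $F_0(s)=s$ and $F_1=F_0+v$ on $[0,1]$ belong to $\mathcal F$. Their exceedances differ by $1/(2Am)$. The two observed densities differ by $-\int v(s)\,\partial_sk(x,s)\,ds$. After $m-1$ integrations by parts, this is at most $C(C/A)^{m-1}\le Ce^{-m}$ in modulus. The two laws of the sample are thus at total variation distance at most $Cne^{-m}\to0$. Le~Cam's two-point bound \citep[Chapter~2]{Tsybakov2009} gives a risk of at least $(1-o(1))/(4Am)$ at one of them.
\end{proof}

\end{document}
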